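# The Price in Rounds of Correlated Noise in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated noise lets decentralized SGD reach the accuracy of central differential privacy without a trusted server. However, the guarantee of Allouah et al. (2024) for their algorithm Decor takes effect only after many rounds: about $n^6$ on a ring of $n$ users. In this paper, we determine how far this can be improved. On every connected graph of bounded degree, we show that optimally tuned Decor needs $\Theta(n^2\mathsf R)$ rounds, where $\mathsf R$ is the largest effective resistance between two users. This is $\Theta(n^3)$ on the ring. We then prove a lower bound for *every* data-independent noise, with any distribution and any correlation across users and rounds. It implies that $\Omega(n^2)$ rounds of decentralized SGD are necessary even on expanders. Finally, we construct a noise that uses only the pairwise seeds of Decor and whose contribution to the error matches this bound, up to a constant on vertex-transitive graphs and up to a logarithm on all bounded-degree graphs. The main difficulty is to show that noise which cancels in the network average still biases the average model.

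## 1 Introduction

In decentralized SGD (D-SGD), users alternate local gradient steps with gossip averaging. The models they exchange can reveal their data. Local differential privacy (LDP) protects every message with independent noise, and its error is $n$ times that of central differential privacy (CDP).

Allouah et al. (2024) removed this factor under *secret-based local DP* (SecLDP), where neighbors share secret random seeds. Their algorithm, Decor, turns the seeds into Gaussian noises that cancel in pairs. Its error tends to the CDP optimum as the number of rounds $T$ grows. For finite $T$, their bound contains a slowdown term caused by noise that gossip has not yet canceled, and on sparse graphs this term dominates for a long time. It could be an artifact of the analysis, a weakness of Decor's noise, or a cost that every noise must pay.

**Contributions.** We show that it is partly each of these, and we quantify the three parts.

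1. We prove upper and lower bounds for Decor at every collusion level (Theorem 2). They determine the number of rounds it needs on bounded-degree graphs (Corollary 6).
2. We prove a lower bound for all noise designs (Theorem 3). The noise need not be Gaussian or stationary, and may come from a trusted dealer.
3. We match this bound by correlating Decor's noises across time (Theorem 4). On rings and tori, we obtain the whole worst-case error up to constants, for every $T$ (Corollary 5).

| Graph | Allouah et al., up to logarithms | Decor, optimally tuned | Best possible noise |
|---|---|---|---|
| Ring | $O(n^6)$ | $\Theta(n^3)$ | $\Theta(n^2\log n)$ |
| 2d torus | $O(n^4)$ | $\Theta(n^2\log n)$ | $\Theta(n^2)$ |
| 3d torus | $O(n^{10/3})$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Bounded-degree expander | $O(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

*Table 1: Rounds until the privacy term of the error is within a constant of CDP, against an eavesdropper.*

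### 1.1 Related Work

**Correlated noise.** Sabater et al. (2022) analyzed pairwise-canceling noise for averaging, and found the right order of its variance on the ring. Vithana et al. (2024) proved converses among Gaussian mechanisms for one-shot averaging with a server. For D-SGD, Rodio et al. (2025) optimize the covariance across users, with the variance after one gossip step as the objective. Bellet et al. (2025) formulate Gaussian noise correlated across both users and rounds as a matrix factorization problem. They note that the full problem is impractical to solve and may require trust between users, and they numerically optimize correlations within each user. We are not aware of a previous finite-time lower bound for Decor or for general correlated noise in D-SGD. Methods that change the update itself (e.g., Fan et al., 2026) are outside our scope.

**Noise in D-SGD.** The accumulation of independent noise is known to depend on the whole spectrum of the graph (Jadbabaie & Olshevsky, 2019; Vogels et al., 2022; Takezawa et al., 2026). Versini et al. (2026) expand the stationary bias and variance of D-SGD.

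**Techniques.** Our hard loss is a piecewise quadratic of the kind used against local SGD by Woodworth et al. (2020) and Glasgow et al. (2022). We analyze it by a comparison argument that needs no independence across rounds. Theorem 3 uses a correlation test in the style of fingerprinting (Dwork et al., 2015). Choquette-Choo et al. (2024) designed noise in the frequency domain for centralized learning. Our upper bounds use the standard device of virtual iterates.

## 2 Problem Statement

The users $[n]$ are the vertices of a connected graph $\mathcal G$ with Laplacian $\mathbf L$. They minimize $\mathcal L=\frac1n\sum_i\mathcal L_i$ over $\mathbb R^d$, where $\mathcal L_i$ is the average of $\ell(\cdot,\xi)$ over the dataset of user $i$. We write $\mathcal L_\star=\inf\mathcal L$.

**Noisy D-SGD.** The local models are the rows of $X_t\in\mathbb R^{n\times d}$, and their average is $\bar x_t$. All start at a public point $x_0$ and follow

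$$X_{t+1}=W\big(X_t-\eta_t(g_t+Z_t)\big),\qquad 0\le t<T.\tag{1}$$

Here $W$ is the mixing matrix, and row $i$ of $g_t$ is the gradient of user $i$ at its model on a fresh uniform sample from its dataset. The *noise design* $(Z_t)$ is any centered, integrable process independent of the data and of the sampling. The transcript consists of the matrices $X_t-\eta_t(g_t+Z_t)$. With positive stepsizes, it determines every $g_t+Z_t$.

**Privacy.** A coalition sees the transcript and the randomness held by its members. We use the Rényi form of SecLDP, at the user level.

**Definition 1.** A design is *$(\rho,q)$-private* if the following holds for every coalition $\mathcal I$ of at most $q$ users and every $i\notin\mathcal I$. Take two executions of (1), with arbitrary rules for computing gradients from the past. Suppose the rules differ only at user $i$, by at most $2C$ in norm in each round. Then the two views of $\mathcal I$ have Rényi divergence of order $\alpha$ at most $\alpha\rho$, for all $\alpha>1$.

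The case $q=0$ is the external eavesdropper. Like Theorem 1 of Allouah et al., the definition uses nothing about the loss except its sensitivity. We assume $0<\rho\le1$. For $\varepsilon\le\log(1/\delta)$, taking $\rho=\varepsilon^2/(8\log(1/\delta))$ gives $(\varepsilon,\delta)$-SecLDP.

**Graph quantities.** Consider the return probabilities $r_i(k)=(W^{2k})_{ii}$, and define

$$G_i(s)=\sum_{0\le k<s}r_i(k),\qquad S_i(T)=\sum_{0\le k<T}r_i(k)^2.$$

Let $G_+=\max_iG_i$ and $G_-=\min_iG_i$. We call the network *transitive* if $r_i$ does not depend on $i$, and then drop the subscripts. This includes all vertex-transitive graphs with uniform weights.

Let $\Lambda=\beta\mathbf L$, where $\beta$ is the scale of the edge weights (Assumption 2). Let $\Lambda_{\mathcal I}$ be $\beta$ times the Laplacian of $\mathcal G-\mathcal I$, and set

$$\Gamma_q(s)=\max_{|\mathcal I|\le q}\ \max_{i\notin\mathcal I}\ \big[(s^{-1}I+\Lambda_{\mathcal I})^{-1}\big]_{ii}.$$

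## 3 Colored Decor

In Decor, each user adds private noise of variance $\sigma_{\rm cdp}^2=a$. Each edge carries noise of variance $\sigma_{\rm cor}^2=\beta b$, added by one endpoint and subtracted by the other. The columns of $Z_0,\dots,Z_{T-1}$ are thus independent with law $\mathcal N(0,aI+b\Lambda)$.

We let $a$ and $b$ depend on the frequency. A stationary sequence has spectral density $f$ if its covariance at lag $k$ is $\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\omega}f(\omega)\,d\omega$.

> **Algorithm 1: Colored Decor**
>
> **Input:** an even, positive step function $s(\omega)$ on $[-\pi,\pi]$.
>
> 1. Set $b(\omega)=2C^2T\,\Gamma_q(s(\omega))/\rho$ and $a(\omega)=b(\omega)/s(\omega)$.
> 2. Each edge draws, from its seed, $d$ independent centered stationary Gaussian sequences with spectral density $\beta b(\omega)$.
> 3. Each user privately draws $d$ such sequences with spectral density $a(\omega)$.
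> 4. Run (1). The noise of a user is its private sequence plus the signed sum of its edge sequences.

A constant $s$ gives Decor. Our choice is

$$s(\omega)=\min\{T,\lfloor\pi/|\omega|\rfloor\}.\tag{2}$$

The motivation is that a gradient signal of frequency $\omega$ spreads for only about $1/|\omega|$ rounds before changing sign. It therefore suffices to hide it within the region that gossip reaches in that time. The seeds and the communication are those of Decor. The extra cost is generating and storing sequences of length $T$.

## 4 Privacy Analysis

The calibration in Algorithm 1 is sufficient, and for Decor it is also necessary up to a factor of two.

**Theorem 1.**

1. *Algorithm 1 is $(\rho,q)$-private.*
2. *If Decor with parameters $(a,b)$ is $(\rho,q)$-private, then $as+b\ge2C^2T\,\Gamma_q(s)/\rho$ for every $s>0$.*

Part 2 only requires privacy for the single loss used in our lower bounds. It also holds under $(\varepsilon,\delta)$-SecLDP, with $\rho=4\varepsilon^2/\log(1/\delta)$, when $\varepsilon\le1$ and $\delta\le\varepsilon^2/64$. Hence a better privacy accountant cannot avoid our lower bound for Decor.

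## 5 Utility Analysis

### 5.1 Assumptions

**Assumption 1 (Losses).** Each $\mathcal L_i$ is $L$-smooth, and $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L_\star)$ (the PL inequality), with $L\ge2\mu$. Moreover, $\|\nabla\ell(x,\xi)-\nabla\ell(x,\xi')\|\le2C$ for all $x,\xi,\xi'$, and $\mathcal L(x_0)-\mathcal L_\star\le C^2/\mu$.

Like Allouah et al., we analyze the recursion without clipping. They assume $\|\nabla\ell\|\le C$ on all of $\mathbb R^d$, which implies our last two conditions. We weaken it because, together with the PL inequality, it forces $\mathcal L$ to be constant: $\mathcal L-\mathcal L_\star$ would be bounded, yet grow exponentially under gradient ascent.

**Assumption 2 (Mixing).** The matrix $W$ is symmetric, stochastic, and supported on the edges and the diagonal. There are $w\in(0,\frac12]$ and $\beta\in(0,1]$ such that $W_{ii}\ge w$, $w\beta\le W_{ij}\le\beta$ on edges, and $n\ge2/w^2$.

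For $n\ge8$, every connected graph qualifies with $w=\frac12$ and $W=I-\mathbf L/(2\deg_{\max})$. We call the network *sparse* if $\beta=1$, as with Metropolis weights on bounded-degree graphs. We let $1-p$ be the second-largest eigenvalue of $W^2$.

**Assumption 3 (Stepsizes).** The schedule is deterministic, with $\frac1{2L}\ge\eta_0\ge\dots\ge\eta_{T-1}>0$.

The *error* of a design and a schedule is the supremum of $\frac{\mu}{C^2}\mathbb E[\mathcal L(\bar x_T)-\mathcal L_\star]$ over the problems of Assumption 1. Let $\mathsf E_{\rm all}(T)$ be its infimum over all schedules and all $(\rho,q)$-private designs. Let $\mathsf E_{\rm Decor}(T)$ be the same infimum restricted to Decor. The CDP rate is $\mathsf E_{\rm cdp}=d/(\rho n^2)$.

The three assumptions hold throughout. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $L/\mu$ and $w$.

### 5.2 Convergence Analysis

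We begin with Decor.

**Theorem 2.** *For every $T\ge1$,*

$$\mathsf E_{\rm Decor}(T)\lesssim\frac d\rho\cdot\frac{\Gamma_q(G_+(T))}{T}+\frac1{(pT)^2}.$$

*If the network is sparse, or if $T\ge1/p$, then*

$$\mathsf E_{\rm Decor}(T)\gtrsim\min\Big\{1,\ \frac d\rho\cdot\frac{\Gamma_q(G_-(T))}{T}\Big\}.$$

We call the term proportional to $d/\rho$ the *privacy term*. We will see that $\Gamma_0\asymp G_+$. So on a transitive network with $q=0$, the privacy term has exact order $\frac d\rho\,G(G(T))/T$.

The gain over the earlier analysis has two sources. First, a gossip mode that decays at rate $x$ receives pairwise noise of variance proportional to $x$, so its accumulation costs no factor $1/p$. Second, privacy depends on $\Gamma_q$, which can be far smaller than the inverse algebraic connectivity.

We now allow arbitrary noise.

**Theorem 3.** *For every $T\ge1$ and every $q$,*

$$\mathsf E_{\rm all}(T)\gtrsim\min\Big\{1,\ \frac d\rho\cdot\frac{\min_iS_i(T)}T\Big\}\gtrsim\min\Big\{1,\ \frac d\rho\Big(\frac1{n^2}+\frac1T\Big)\Big\}.$$

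Both lower bounds hold on one fixed strongly convex problem, with identical users and exact gradients. They concern the average model, so averaging exactly at the end of training does not help.

**Theorem 4.** *With the choice (2) and a suitable schedule, Algorithm 1 has error*

$$\lesssim\frac d{\rho T}\sum_{s=1}^T\frac{\Gamma_q(s)\Gamma_0(s)}{s^2}+\frac1{(pT)^2}.$$

*The sum is $\lesssim S(T)$ if the network is transitive and $q=0$. It is $\lesssim T/n^2+\log(2T)$ if the network is sparse and $(q+1)$-connected.*

### 5.3 Privacy-utility Trade-off

On rings and tori, the non-private term is necessary as well.

**Corollary 5.** *Let $q=0$, and let $\mathcal G$ be a $D$-dimensional torus of side at least $5$, with weights $1/(2D+1)$. For every $T\ge1$,*

$$\mathsf E_{\rm Decor}\asymp\min\Big\{1,\frac d\rho\frac{G(G(T))}T+\frac1{(pT)^2}\Big\},\qquad \mathsf E_{\rm all}\asymp\min\Big\{1,\frac d\rho\frac{S(T)}T+\frac1{(pT)^2}\Big\}.$$

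The standard estimates $r(k)\asymp(k+1)^{-D/2}+1/n$ and $p\asymp n^{-2/D}$ make these rates explicit. On the ring, before truncation at $1$, they are respectively

$$\frac d\rho\Big(\frac1{n^2}+\frac1{\sqrt{nT}}\Big)+\frac{n^4}{T^2}\qquad\text{and}\qquad\frac d\rho\Big(\frac1{n^2}+\frac{\log n}{T}\Big)+\frac{n^4}{T^2}.$$

For comparison, the slowdown term of Allouah et al. on the ring is $\frac d\rho\,n^4\log(T)/T$. Counting the non-private term, the best noise reaches the CDP rate after $\Theta(n^2\log n+n^3\sqrt{\rho/d})$ rounds. Its advantage over Decor on the ring therefore grows with $d/\rho$.

For general graphs, let $\mathsf R_q$ be the largest effective resistance between two vertices of $\mathcal G-\mathcal I$, over all $|\mathcal I|\le q$.

**Corollary 6.** *Let the network be sparse and $(q+1)$-connected.*

1. *If $T\ge n^2\mathsf R_q$, then $\mathsf E_{\rm Decor}(T)\lesssim\mathsf E_{\rm cdp}$.*
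2. *There is $c=c(w)>0$ such that, for every $K\ge1$, the inequalities $\mathsf E_{\rm Decor}(T)\le K\mathsf E_{\rm cdp}\le c$ imply $T\gtrsim n^2\mathsf R_q/K^3$.*

**Tightness.** Our lower bounds concern recursion (1), not all SecLDP protocols. They do not extend to schedules that pause the gradient steps while gossip continues, a device used for instance by Cyffers et al. (2022).

**Proposition 7.** *Let the network be sparse and $(q+1)$-connected. Run Decor for $n$ gradient steps, each followed by $\lceil2\log(n)/p\rceil$ gossip rounds. It can be tuned to be $(\rho,q)$-private with error $\lesssim\mathsf E_{\rm cdp}$.*

On expanders, this takes $O(n\log n)$ rounds, whereas Theorem 3 requires $\Omega(n^2)$ whenever the CDP rate is $o(1)$. No noise design can therefore replace additional gossip.

## 6 Conclusion

With one gossip round per gradient, correlated noise needs at least order $n^2$ rounds to reach central accuracy. Decor pays a further factor equal to the effective resistance of the graph. Correlating its noises across time reduces that factor to at most a logarithm in the privacy term. Against an eavesdropper on a transitive network, a trusted dealer could gain only a constant more. We leave open the sharp dependence on $L/\mu$, the effect of active clipping, and non-convex losses without the PL inequality.

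# APPENDIX

Appendix A proves Theorem 1. Appendix B proves Theorems 2–4. Appendix C proves the results of Section 5.3.

## A Privacy Analysis

We use two facts from Mironov (2017). A Gaussian mechanism with sensitivity $2C$ and variance $\sigma^2$ has Rényi divergence of order $\alpha$ at most $2\alpha C^2/\sigma^2$. Such bounds add under adaptive composition. Also, letting $\alpha\downarrow1$ in Definition 1 bounds the KL divergence by $\rho$.

**Proof of Theorem 1, part 1.** Fix $\mathcal I$ and $i\notin\mathcal I$. Condition on the sampling and on the sequences held by $\mathcal I$. In each coordinate, the remaining noise of the other users has spectral density matrix

$$\Sigma(\omega)=b(\omega)\big(s(\omega)^{-1}I+\Lambda_{\mathcal I}\big).$$

With $\sigma^2=2C^2T/\rho$, we have $(\Sigma(\omega)^{-1})_{ii}\le\sigma^{-2}$. Cauchy–Schwarz gives $x_i^2\le(\Sigma^{-1})_{ii}\,x^\top\Sigma x$ for all $x$, so $\Sigma(\omega)\succeq\sigma^2e_ie_i^\top$.

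The noise is thus distributed as white noise of variance $\sigma^2$ at user $i$, plus an independent Gaussian process. Condition on that process too. The view is now a function of $T$ adaptively composed Gaussian mechanisms, with total divergence at most $\alpha\rho$. The variables we conditioned on have the same law in both executions, so the bound holds unconditionally. ∎

**Proof of part 2.** Take any loss $\ell(x,\xi)=h(x)-\langle\xi,x\rangle$ with $\|\xi\|\le C$. Give every user copies of a single point, and change the point of user $i$ from $Ce_1$ to $-Ce_1$. The coalition subtracts $\nabla h$ and its own edge noises from $g_t+Z_t$. In the first coordinate, it obtains $T$ independent Gaussian vectors with covariance $\Sigma=aI+b\Lambda_{\mathcal I}$, whose mean changes by $2Ce_i$.

If $a=0$, summing over users reveals the change. Otherwise, the KL divergence is $\rho'=2C^2T(\Sigma^{-1})_{ii}$, and $\rho'\le\rho$. Since $\Sigma\preceq(as+b)(s^{-1}I+\Lambda_{\mathcal I})$, maximizing over $\mathcal I$ and $i$ proves the claim.

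For the $(\varepsilon,\delta)$ version, the privacy loss of this Gaussian pair has law $\mathcal N(\rho',2\rho')$. Using $\Pr[\mathcal N(0,1)\ge z]\ge e^{-z^2}/4$ for $z\ge0$, we get

$$\delta\ge(1-e^{-\varepsilon})\Pr[\mathcal N(\rho',2\rho')\ge2\varepsilon]\ge\tfrac\varepsilon8e^{-2\varepsilon^2/\rho'}\ge\sqrt\delta\,e^{-2\varepsilon^2/\rho'}.$$

Hence $\rho'\le4\varepsilon^2/\log(1/\delta)$. ∎

## B Convergence Analysis

### B.1 Notation

Let $J=\mathbf 1\mathbf 1^\top/n$ and $A=I-W^2$. We have $w\Lambda\preceq I-W\preceq\Lambda$, and the spectrum of $W$ lies in $[2w-1,1]$. Therefore

$$2w^2\Lambda\preceq A\preceq2\Lambda.\tag{3}$$

By the spectral theorem, $r_i$ is non-increasing, $r_i(0)=1$, and $r_i\ge1/n$. Inserting self-loops into closed walks gives

$$r_i(k+1)\ge w^2r_i(k),\qquad (W^{k+1})_{ii}\ge w\,r_i\big(\lfloor\tfrac{k+1}2\rfloor\big)\ge w\,r_i(k).\tag{4}$$

The function $\Gamma_q(s)$ is non-decreasing, and $\Gamma_q(s)/s$ is non-increasing. For an integer $s\ge1$ and $x\in[0,1]$, the sum $\sum_{k<s}(1-x)^k$ lies between $(s^{-1}+x)^{-1}$ and twice that value. Applying this to the eigenvalues of $A$, and using (3),

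$$\Gamma_0(s)\asymp G_+(s)\ge1\qquad\text{for all real }s\ge1.\tag{5}$$

Put $\theta_t=\mu\eta_t\le\frac14$, and call $\theta(\mathcal S)=\sum_{t\in\mathcal S}\theta_t$ the *mass* of a set of rounds. Let $c_k\ge0$ be non-increasing. Its running averages are non-increasing too, so Chebyshev's sum inequality gives

$$\sum_{t=j}^{T-1}\theta_tc_{t-j}\ge\theta([j,T))\cdot\frac1T\sum_{k<T}c_k.\tag{6}$$

### B.2 Proof Overview

The analysis rests on three lemmas, proved in Section B.4. The first bounds the error by the accumulated noise.

**Lemma 8 (Noise-to-error bound).** *Let $W$ be any symmetric stochastic matrix with $\|W-J\|^2\le1-p$, and let*

$$\mathcal V=\max_{t\le T}\frac1n\,\mathbb E\Big\|\sum_{j<t}W^{t-j}Z_j\Big\|_F^2.$$

*With $\eta_t=\frac3{\mu(t+t_0)}$ and $t_0=\frac{24L}{\mu p}$, the error is $\lesssim\big(\mathcal V/C^2+G_+(T)+p^{-2}\big)/T^2$.*

The term $G_+(T)/T^2\le1/T$ is absorbed by the privacy terms of Theorems 2 and 4, because of (5) and $d/\rho\ge1$.

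The second lemma is a converse. Our *hard problem* is

$$\ell(x,\xi)=h(x)-\langle\xi,x\rangle,\qquad h(x)=\frac\mu2\big(\|x\|^2+\|x^+\|^2\big),\qquad x_0=-\frac{C}{\mu\sqrt d}\mathbf 1,$$

where $x^+$ is the entrywise positive part and $\|\xi\|\le C$. User $i$ holds copies of row $i$ of a matrix $\Xi$ with $\mathbf 1^\top\Xi=0$. Then $\mathcal L=h$, and Assumption 1 holds. Define the linear response

$$Y_t=\sum_{j<t}\theta_j\Phi_{j,t}W^{t-j}(\Xi-Z_j),\qquad\Phi_{j,t}=\prod_{j<u<t}(1-\theta_u).$$

For a random matrix $Y$, let $\langle Y\rangle$ be the expected average of its entries, and let $|Y|$ be its entrywise absolute value.

**Lemma 9 (Bias bound).** *For every design and schedule, either the error is $\gtrsim1$, or there is a window $\mathcal J=\{\tau+1,\dots,T-1\}$, with $\tau\ge0$, such that:*

1. *$1\le\theta(\mathcal J)\le\frac54$, and $\Phi_{j,t}\ge e^{-5/2}$ for $\tau\le j<t\le T$;*
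2. *the error is $\gtrsim dM^2/C^2$, where $M=\sum_{t\in\mathcal J}\theta_t\langle|Y_t|\rangle$.*

In the lower-bound proofs, we may assume the second alternative. The last lemma computes the accumulation of Decor's noise.

**Lemma 10 (Noise accumulation).** *Let $v_i=\sum_{k=1}^T\big(W^{2k}(aI+bA)\big)_{ii}$. Then $v_i\le aG_i(T)+b$. If the network is sparse or $T\ge1/p$, then also $v_i\gtrsim aG_i(T)+b$.*

### B.3 Main Proofs

#### Proof of Theorem 2

*Upper bound.* Run Algorithm 1 with the constant $s=G_+(T)$. By (3) and Lemma 10, $\mathcal V\lesssim d(as+b)=2db$. Substitute $b=2C^2T\,\Gamma_q(s)/\rho$ in Lemma 8.

*Lower bound.* Take $\Xi=0$ and $s=G_-(T)$. For $t\in\mathcal J$, each entry in row $i$ of $Y_t$ is a centered Gaussian. Keep only the contributions of rounds $j\ge\tau$, and use $\theta_j\ge\theta_t$ and (3). The variance is then

$$\gtrsim\theta_t^2\sum_{k=1}^{t-\tau}\big(W^{2k}(aI+bA)\big)_{ii}\ge\theta_t^2\,\frac{t-\tau}T\,v_i,$$

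because the summands are non-increasing in $k$. By Cauchy–Schwarz,

$$1\le\theta(\mathcal J)^2\le\sum_{t\in\mathcal J}\theta_t^2\sqrt{t-\tau}\ \sum_{t\in\mathcal J}\frac1{\sqrt{t-\tau}}\le2\sqrt T\sum_{t\in\mathcal J}\theta_t^2\sqrt{t-\tau}.$$

With Lemma 10, these two bounds give $M\gtrsim\sqrt{as+b}/T$. Lemma 9 and part 2 of Theorem 1 conclude the proof. ∎

#### Proof of Theorem 3

Take $\Xi=0$. Fix a user $i$ and a coordinate, let $y_t$ be the corresponding entry of $Y_t$, and write $r=r_i$. Let $m$ be any number larger than $\sum_{t\in\mathcal J}\theta_t\mathbb E|y_t|$. We will show that

$$m\gtrsim C\sqrt{S_i(T)/(\rho T)}.\tag{7}$$

Averaging over entries and applying Lemma 9 then gives the first inequality of the theorem. The second follows from $S_i(T)\ge\max\{1,T/n^2\}$.

*Step 1: rounds with little noise.* Let $\mathcal Q=\{t\in\mathcal J:\mathbb E|y_t|\le8m\}$. By Markov's inequality, $\theta(\mathcal J\setminus\mathcal Q)\le\frac18$.

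Call $j\in\mathcal J$ *bad* if some interval $[j,j']\subseteq\mathcal J$ has more than half of its mass outside $\mathcal Q$. Select the first bad round with such an interval, then the first bad round after that interval, and so on. These intervals are disjoint and cover the bad rounds, which therefore have mass at most $\frac14$. The rounds $j$ with $\theta([j,T))<\frac12$ have total mass less than $\frac12$. The remaining rounds of $\mathcal J$ form a set $\mathcal B$ with $\theta(\mathcal B)\ge\frac14$.

For $j\in\mathcal B$, we have

$$\nu_j^2:=\sum_{t\in\mathcal Q,\ t\ge j}\theta_t\,r(t-j)^2\ \ge\ \frac12\sum_{t=j}^{T-1}\theta_t\,r(t-j)^2\ \ge\ \frac{S_i(T)}{4T}.\tag{8}$$

The first inequality holds because $j$ is not bad and $t\mapsto r(t-j)^2$ is a nonnegative combination of indicators of intervals $[j,j']$. The second is (6).

*Step 2: a random change of gradients.* Let $(\zeta_t)_{t\in\mathcal Q}$ be independent standard Gaussians, independent of the noise. Let $\psi_H$ denote truncation to $[-H,H]$. For $j\in\mathcal B$, set

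$$\gamma_j=\frac1{\nu_j}\sum_{t\in\mathcal Q,\ t\ge j}\sqrt{\theta_t}\,r(t-j)\,\zeta_t\sim\mathcal N(0,1),\qquad u_j=C\psi_2(\gamma_j).$$

Subtracting $u_j$ from our entry of $Z_{j-1}$, for every $j\in\mathcal B$, changes $y_t$ into $y_t+\Delta_t$. Here, by (4),

$$\Delta_t=\sum_{j\in\mathcal B,\ j\le t}c_{tj}u_j,\qquad c_{tj}=\theta_{j-1}\Phi_{j-1,t}(W^{t-j+1})_{ii}\gtrsim\theta_j\,r(t-j).$$

For fixed $\zeta$, compare zero gradients with the gradients that equal $-u_j$ at these entries and zero elsewhere. Definition 1 applies because $|u_j|\le2C$. One and the same function of the transcript equals $y$ in the first execution and $y+\Delta$ in the second. Let $P$ be the law of $(\zeta,y+\Delta)$ and $Q$ the law of $(\zeta,y)$. Averaging over $\zeta$, we obtain $\mathrm{KL}(P\|Q)\le\rho$.

*Step 3: privacy bounds a correlation from above.* Put $H=8e^4m$ and

$$F(\zeta,y)=\sum_{t\in\mathcal Q}\sqrt{\theta_t}\,\zeta_t\,\psi_H(y_t).$$

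Under $Q$, and given $y$, this is a centered Gaussian of variance at most $\frac54H^2$. The Donsker–Varadhan inequality gives $\lambda\mathbb E_PF\le\rho+\frac58\lambda^2H^2$ for all $\lambda>0$. Hence

$$\mathbb E_PF\le2H\sqrt\rho.\tag{9}$$

*Step 4: the dynamics bound it from below.* For $t\in\mathcal Q$, Markov's inequality gives $\Pr[|y_t|\ge H]\le e^{-4}$. Every event $E$ satisfies $P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2$. Since $\rho\le1$, it follows that $\Pr[|y_t+\Delta_t|\ge H]<\frac12$. Also, $\Pr[|\gamma_j|\ge2]\le\frac14$.

The function $\psi_H(y_t+\Delta_t)$ is Lipschitz and non-decreasing in $\zeta_t$. Gaussian integration by parts therefore yields

$$\mathbb E_PF\ge C\sum_{j\in\mathcal B}\ \sum_{t\in\mathcal Q,\ t\ge j}\frac{\theta_t\,c_{tj}\,r(t-j)}{\nu_j}\,\Pr\big[|y_t+\Delta_t|<H,\ |\gamma_j|<2\big].$$

Each probability is at least $\frac14$. Using the bound on $c_{tj}$, and then (8),

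$$\mathbb E_PF\gtrsim C\sum_{j\in\mathcal B}\theta_j\nu_j\gtrsim C\sqrt{S_i(T)/T}.$$

Comparing with (9) proves (7). ∎

#### Proof of Theorem 4

Fix $t\le T$, and let $\Psi_\omega(\lambda)=\sum_{k=1}^t\lambda^ke^{-\mathrm ik\omega}$. By stationarity,

$$\frac1n\mathbb E\Big\|\sum_{j<t}W^{t-j}Z_j\Big\|_F^2=\frac d{2\pi n}\int_{-\pi}^{\pi}b(\omega)\operatorname{tr}\Big[\Psi_\omega(W)\big(s(\omega)^{-1}I+\Lambda\big)\Psi_\omega(W)^*\Big]d\omega.$$

Every eigenvalue $\lambda$ of $W$ satisfies $|1-\lambda e^{-\mathrm i\omega}|\gtrsim|\omega|+1-\lambda^2$. For $\lambda\ge\frac12$, this follows from $|1-\lambda e^{-\mathrm i\omega}|^2=(1-\lambda)^2+4\lambda\sin^2(\omega/2)$. For $\lambda<\frac12$, it follows from $1-|\lambda|\ge w$.

Moreover, $|\Psi_\omega(\lambda)|\le\min\{T,\,2/|1-\lambda e^{-\mathrm i\omega}|\}$ and $s(\omega)^{-1}\le1/T+2|\omega|/\pi$. Thus

$$|\Psi_\omega(\lambda)|\lesssim\big(s(\omega)^{-1}+1-\lambda^2\big)^{-1}.$$

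By (3), the trace is $\lesssim\operatorname{tr}\big[(s(\omega)^{-1}I+A)^{-1}\big]\lesssim n\Gamma_0(s(\omega))$. Therefore

$$\mathcal V\lesssim\frac{dC^2T}\rho\int_0^\pi\Gamma_q(s(\omega))\,\Gamma_0(s(\omega))\,d\omega.$$

Let $c_s=\Gamma_q(s)\Gamma_0(s)/s^2$, which is non-increasing. Each value $s<T$ is taken on a set of measure at most $\pi/s^2$, and contributes at most $\pi c_s$. The value $T$ is taken on $[0,\pi/T]$, and contributes $\pi Tc_T\le\pi\sum_{s\le T}c_s$. Lemma 8 now gives the first claim.

For a transitive network and $q=0$, (5) and Hardy's inequality give

$$\sum_{s\le T}c_s\lesssim\sum_{s\le T}\Big(\frac1s\sum_{k<s}r(k)\Big)^2\le4S(T).$$

For a sparse $(q+1)$-connected network, we claim that

$$\Gamma_q(s)\lesssim\frac sn+\min\{\sqrt s,\mathsf R_q\}\qquad(s\ge1).\tag{10}$$

This implies $c_s\lesssim n^{-2}+1/s$, and hence the last statement of the theorem.

To prove (10), note that degrees are below $1/w$, so $q\le n/2$. We use the variational formula

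$$\big[(s^{-1}I+\Lambda_{\mathcal I})^{-1}\big]_{ii}=\max\big\{x_i^2:\ \|x\|^2/s+x^\top\Lambda_{\mathcal I}x\le1\big\}.\tag{11}$$

Take a feasible $x$ and a connected set of $k$ vertices of $\mathcal G-\mathcal I$ containing $i$. Some vertex $j$ of this set has $x_j^2\le s/k$. Also, $(x_i-x_j)^2$ is at most the effective resistance between $i$ and $j$, which is at most $\min\{k,\mathsf R_q\}$. So $x_i^2\le2s/k+2\min\{k,\mathsf R_q\}$. The choices $k=n-q$ and $k=\min\{n-q,\lceil\sqrt s\rceil\}$ give (10). ∎

### B.4 Proof of Lemmas

**Proof of Lemma 8.** Write $\|X\|_*=(\mathbb E\|X\|_F^2/n)^{1/2}$, and let $\partial\mathcal L(X)$ have rows $\nabla\mathcal L_i(x_i)$. Define

$$U_t=\sum_{j<t}W^{t-j}\big(Z_j+g_j-\partial\mathcal L(X_j)\big),\qquad V=\max_{t\le T}\|U_t\|_*.$$

Given all of $Z$ and the earlier samples, the rows of $g_j-\partial\mathcal L(X_j)$ are independent, centered, and of norm at most $2C$. Hence $V^2\le2\mathcal V+8C^2G_+(T)$.

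Consider the virtual iterates $\tilde X_t=X_t+\eta_{t-1}U_t$, with $\eta_{-1}$ given by the same formula. Let $z_t$ be their average row, and let $\delta_t=\|(I-J)\tilde X_t\|_*$. Since $\eta_{t-1}-\eta_t=\frac\mu3\eta_{t-1}\eta_t$,

$$\tilde X_{t+1}=W\Big(\tilde X_t-\eta_t\big(\partial\mathcal L(\mathbf 1z_t^\top)+D_t\big)\Big),\qquad D_t=\partial\mathcal L(X_t)-\partial\mathcal L(\mathbf 1z_t^\top)+\tfrac\mu3\eta_{t-1}U_t.$$

Smoothness and $\eta_{t-1}\le2\eta_t$ give $\|D_t\|_*\le L\delta_t+4L\eta_tV$. The rows of $(I-J)\partial\mathcal L(\mathbf 1z_t^\top)$ have norm at most $2C$, and $L\eta_t\le p/8$. With $B=8C/p+2V$, we obtain

$$\delta_{t+1}\le\big(1-\tfrac p2\big)\delta_t+\eta_t\big(2C+\|D_t\|_*\big)\le\big(1-\tfrac{3p}8\big)\delta_t+\tfrac p4\eta_tB.$$

As $\delta_0=0$ and $\eta_{t+1}\ge(1-\frac p8)\eta_t$, induction gives $\delta_t\le\eta_tB$. Thus $\|D_t\|_*\le3L\eta_tB$.

The average satisfies $z_{t+1}=z_t-\eta_t(\nabla\mathcal L(z_t)+\bar D_t)$, where $\bar D_t$ is the average row of $D_t$. By smoothness and $\eta_t\le1/L$,

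$$\mathcal L(z_{t+1})\le\mathcal L(z_t)-\tfrac{\eta_t}2\|\nabla\mathcal L(z_t)\|^2+\tfrac{\eta_t}2\|\bar D_t\|^2.$$

Put $f_t=\mathbb E\mathcal L(z_t)-\mathcal L_\star$, $u=t+t_0$, and $K_0=122L^2B^2/\mu^3$. The PL inequality gives $f_{t+1}\le(1-3/u)f_t+K_0/u^3$. Since $(u-2)/u^3\le(u+1)^{-2}$, induction yields

$$f_t\le\frac{\max\{K_0,\,t_0^2f_0\}}{(t+t_0)^2}.$$

Finally, smoothness implies $\mathcal L(x)-\mathcal L_\star\le2(\mathcal L(z)-\mathcal L_\star)+L\|x-z\|^2$. Therefore $\mathbb E\mathcal L(\bar x_T)-\mathcal L_\star\le2f_T+L\eta_{T-1}^2V^2$. Substituting $f_0\le C^2/\mu$, $B$ and $V$ proves the lemma. ∎

**Proof of Lemma 9.** We have $\nabla h(x)=\mu(x+x^+)$. The residual $R_t=Y_t-\mu X_t$ therefore starts with all entries equal to $C/\sqrt d$, and satisfies

$$R_{t+1}=W\big((1-\theta_t)R_t+\theta_t(Y_t-R_t)^+\big).$$

By induction, $R_t\ge0$ entrywise, so $(Y_t-R_t)^+\ge Y_t^+-R_t$.

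The matrix $W$ preserves averages, the noise is centered, and $\mathbf 1^\top\Xi=0$. Hence $\langle Y_t\rangle=0$ and $\langle Y_t^+\rangle=\frac12\langle|Y_t|\rangle$. This gives

$$\langle R_{t+1}\rangle\ge(1-\theta_t)\langle R_t\rangle,\qquad\langle R_{t+1}\rangle\ge(1-2\theta_t)\langle R_t\rangle+\tfrac{\theta_t}2\langle|Y_t|\rangle.\tag{12}$$

Since $\mu\langle X_T\rangle=-\langle R_T\rangle$ and $h\ge\frac\mu2\|\cdot\|^2$, Jensen's inequality shows that the error is at least $d\langle R_T\rangle^2/(2C^2)$.

We use $1-x\ge e^{-2x}$ on $[0,\frac12]$. If $\sum_{t\ge1}\theta_t<1$, the total mass is below $\frac54$. The first inequality in (12) then gives $\langle R_T\rangle\ge e^{-5/2}C/\sqrt d$, so the error is $\gtrsim1$.

Otherwise, let $\tau$ be the largest index with $\sum_{t>\tau}\theta_t\ge1$. Property 1 follows from $\theta_t\le\frac14$. Unrolling the second inequality in (12) over $\mathcal J$ gives $\langle R_T\rangle\ge\frac12e^{-5}M$, which proves property 2. ∎

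**Proof of Lemma 10.** The part involving $A$ telescopes:

$$v_i=a\sum_{k=1}^Tr_i(k)+b\big(r_i(1)-r_i(T+1)\big).$$

The upper bound follows. By (4), the sum multiplying $a$ is at least $w^2G_i(T)$. It remains to show that $r_i(1)-r_i(T+1)\gtrsim1$.

If $T\ge1/p$, use $r_i(T+1)-\frac1n\le(1-p)^T\big(r_i(1)-\frac1n\big)$ and $r_i(1)-\frac1n\ge w^2/2$.

If the network is sparse, the vector $We_i$ has at most $1/w<n$ nonzero entries, each at least $w$. Some edge leaves its support, so $(W\mathbf LW)_{ii}\ge w^2$. By (3), $r_i(1)-r_i(2)=(WAW)_{ii}\ge2w^4$. ∎

## C Privacy-utility Trade-off

**Proof of Corollary 5.** The upper bounds are Theorems 2 and 4, together with the bound $1$ obtained from vanishing stepsizes. By (5) and Theorems 2 and 3, it remains to show that every design has error $\gtrsim(1+pT)^{-2}$.

Let $N$ be the side of the torus. Let $\phi_i=\cos(2\pi i_1/N)$, where $i_1$ is the first coordinate of vertex $i$. This is an eigenvector of $W$ for its second-largest eigenvalue $\lambda$, and $\lambda\ge\frac12$ and $1-\lambda\asymp p$. It has mean zero, and $\frac1n\sum_i|\phi_i|\ge\frac1n\sum_i\phi_i^2=\frac12$.

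Take $\Xi=C\phi\mathbf 1^\top/\sqrt d$, so that $\mathbb EY_t=\sum_{j<t}\theta_j\Phi_{j,t}\lambda^{t-j}\,\Xi$. By Jensen's inequality, $\theta_{j-1}\ge\theta_j$, and (6),

$$M\gtrsim\frac C{\sqrt d}\sum_{j\in\mathcal J}\theta_j\sum_{t=j}^{T-1}\theta_t\lambda^{t-j}\ge\frac C{\sqrt d}\cdot\frac{\theta(\mathcal J)^2}2\cdot\frac1T\sum_{k<T}\lambda^k\gtrsim\frac{C}{\sqrt d\,(1+pT)}.$$

Lemma 9 concludes the proof. ∎

**Proof of Corollary 6.** Recall that $\mathsf R_q$ is the maximum of $(f_i-f_j)^2$ over $|\mathcal I|\le q$, vertices $i,j\notin\mathcal I$, and vectors $f$ with $f^\top\Lambda_{\mathcal I}f\le1$.

*Part 1.* Let $T\ge n^2\mathsf R_q$. By (5) and (10), $G_+(T)\lesssim T/n$, and then $\Gamma_q(G_+(T))\lesssim T/n^2$. Every $f\perp\mathbf 1$ satisfies

$$\|f\|^2\le n(\max f-\min f)^2\le n\mathsf R_q\,f^\top\mathbf Lf.$$

By (3), $1/p\lesssim n\mathsf R_q\le T/n$. Both terms of the upper bound in Theorem 2 are thus $\lesssim\mathsf E_{\rm cdp}$.

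*Part 2.* Choose $c$ smaller than the constant in the lower bound of Theorem 2. Since $G_-(T)\ge\max\{1,T/n\}$, there is $K'\ge1$ with $K'\asymp K$ such that

$$\max\{\Gamma_q(1),\,\Gamma_q(T/n)\}\le K'T/n^2.\tag{13}$$

In particular, $T\gtrsim n^2/K$ by (5).

Take $\mathcal I$ and $f$ attaining $\mathsf R_q$. Divide $[\min f,\max f]$ into $m=\lceil9K'\rceil$ intervals of length $2H$, so that $\mathsf R_q=4m^2H^2$. If $H<1$, then $\mathsf R_q\lesssim K^2$ and we are done.

Otherwise, choose an interval whose interior contains the values of at most $n/m$ vertices, and let $z$ be its midpoint. Define $x_j=(H-|f_j-z|)^+$. Then $x^\top\Lambda_{\mathcal I}x\le1$ and $\|x\|^2\le nH^2/m$. The graph $\mathcal G-\mathcal I$ is connected, and $f$ changes by at most $1$ along each edge. So some vertex $i$ has $|f_i-z|\le\frac12$, and hence $x_i\ge H/2$. By (11),

$$\Gamma_q(T/n)\ge\frac{H^2/4}{n^2H^2/(mT)+1}\ge\frac18\min\Big\{\frac{mT}{n^2},\,H^2\Big\}.$$

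Since $m>8K'$, (13) forces $H^2\le8K'T/n^2$. Therefore $\mathsf R_q\lesssim K^3T/n^2$. ∎

**Proof of Proposition 7.** The additional messages are functions of earlier messages. The protocol is thus (1) with $T=n$ and mixing matrix $W'=W^{\lceil2\log(n)/p\rceil}$, which satisfies $\|W'-J\|^2\le n^{-2}$.

Use Algorithm 1 with the constant $s=n^2$. It is private by Theorem 1, whose proof does not depend on the mixing matrix. By (10), $b\lesssim C^2n^2/\rho$ and $a\lesssim C^2/\rho$. Since $\|\mathbf L\|\le2/w$,

$$\mathcal V\le d\sum_{k=1}^n\Big(\frac an+\big(a+b\|\mathbf L\|\big)n^{-2k}\Big)\lesssim\frac{dC^2}\rho.$$

For $W'$, we have $G_+(n)\le3$, and we may take $p=\frac12$. Lemma 8 gives an error $\lesssim d/(\rho n^2)$. ∎
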